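# Shaping for Free under Bounded Reordering: Look-Ahead, Burst Margin and Speed-Up for Interleaved Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Le Boudec's theorem, by which a minimal interleaved regulator adds nothing to the worst-case delay of a FIFO system, to systems that are not FIFO. We consider Pi-regular flows and a lossless system that is FIFO per flow, in which a packet is overtaken by at most $k$ others. We introduce the minimal regulator with look-ahead $j$, which examines the first $j+1$ packets of a single queue. We show that, for $j\le k$ and two or more flows, it preserves the worst-case delay of every such system if and only if its constraints leave every flow a margin of $k-j$ packets. In particular, look-ahead $k$ restores the original constraints for free, without sequence numbers. If look-ahead and margin add up to less than $k$, any two flows with stationary constraints can suffer unbounded delay. We also show that multiplying all regulation rates by at least $1+k/(j+1)$ keeps the delay within twice the upstream worst case, for any number of flows. This factor cannot be lowered in general when $j+1$ divides $k$, which includes the ordinary interleaved regulator.

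## I. Introduction

We study the reshaping of flows in deterministic networks that use one queue per class. The interleaved regulator, which originates with Specht and Samii [2], stores the packets of many flows in one queue and holds the head packet until the constraint of its flow lets it go. Le Boudec [1, Theorem 5] proved that this is free, for the large class of Pi-regularity constraints. If regular flows cross a FIFO system and then a minimal interleaved regulator with the same constraints, the worst-case delay is that of the FIFO system alone.

The upstream system must be FIFO for the whole aggregate, a property that parallel paths and switching fabrics can destroy. Thomas, Mifdaoui and Le Boudec [3, Corollary 3] and Thomas and Le Boudec [4, Theorem 3] show that the delay can then be unbounded. Their examples use three or more flows with the same leaky bucket, and a system that is lossless and FIFO per flow.

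Short of per-flow queuing, two remedies have been studied. The first is to restore the order of the aggregate in front of the regulator [3, Theorem 5]. This requires knowledge of that order, and it can cost a timeout when packets are lost [5, Theorem 4]. The second is to enlarge the parameters of the regulator. Lübeck et al. [6] observe in simulation that doubling the rates or the bursts stops the growth of delay on the trace of [4], but they do not determine the increase needed in general. For Length Rate Quotient (LRQ) regulators, Jiang [7, Theorem 2] bounds the delay when the ratios of flow rate to regulator rate sum to at most 1. With $N$ flows and a common ratio, this multiplies every rate by $N$.

Our goal is to replace the FIFO assumption by a quantitative one, in the generality of [1], and to find exactly what it costs. Let $k$ bound the number of packets that overtake any one packet, and let the regulator see $j$ packets beyond the head of its queue. For lossless systems that are FIFO per flow, with worst-case delay $d$, we obtain three results.

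1. For $j\le k$ and at least two flows, shaping is always free if and only if the regulator grants each flow a margin of $k-j$ packets (Theorem 2). The case $j=k=0$ contains the theorem of [1]. With $j=k$, its conclusion holds unchanged after a non-FIFO system. With $j=0$, we obtain the least relaxation that makes the ordinary interleaved regulator free.
2. With one packet less, the delay can be unbounded. This holds for any two flows with stationary constraints, such as leaky buckets or LRQ (Theorem 3).
3. If the rates are instead multiplied by $c\ge 1+k/(j+1)$, the delay is at most $\big(1+\frac{k}{(j+1)c}\big)d$. When $j+1$ divides $k$, both the threshold and the bound are the best that hold for all constraints and all numbers of flows (Theorem 5).

For arrival curve constraints, the sufficiency part of the first result extends to losses and to bounded reordering inside a flow (Theorem 4).

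We borrow three ideas. Looking past the head of a queue is a classical remedy for head-of-line blocking in input-queued switches [8]. Comparing a minimal regulator with a damper [9] is the method of [1], although we need a different damper. Passing delay from one flow to the next is the mechanism of the counterexamples in [3], [4].

Section II gives the notation and Section III defines margins. Section IV analyzes the regulator with look-ahead, and Section V the effect of higher rates. Results on worst-case delay are proved in the main text, and the others in the appendix.

## II. Notation and Background

### A. Packet Sequences and $k$-FIFO Systems

Finitely many flows cross a system $S$ and then a regulator. Clocks are ideal. Packet sequences may be finite or infinite, and packets are numbered $1,2,\dots$ **in the order in which they leave $S$**.

Packet $n$ belongs to flow $F_n$ and has length $L_n$, taken from a fixed set of admissible lengths for that flow. It enters $S$ at $A_n$, leaves $S$ at $D_n\ge A_n$, and leaves the regulator at $E_n$. Thus $D$ is wide-sense increasing, whereas $A$ and $E$ need not be. We write
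$$d=\sup_n\,(D_n-A_n).$$
The subsequence of a sequence $X$ that belongs to flow $f$ is $X^f$. Dates with an index $\le0$, and maxima of empty sets, equal $-\infty$.

Except where stated otherwise, $S$ is lossless and FIFO per flow. The input of flow $f$ is then $(A^f,L^f)$.

**Definition 1.** Packet $m$ *overtakes* packet $n$ if $m<n$ and $A_m>A_n$. The system is *$k$-FIFO* if no packet is overtaken by more than $k$ packets.

This is the reordering offset of [5], counted in packets and applied to the aggregate. A FIFO system is 0-FIFO.

We write $m\prec n$ if $A_m<A_n$, or if $A_m=A_n$ and $m<n$. If $m<n$, then either $m\prec n$ or $m$ overtakes $n$.

### B. Pi-Regularity

As in [1], an *operator* $\Pi$ is required to satisfy four conditions.

- **C1.** It maps wide-sense increasing dates $X$ and lengths $L$ to a sequence with values in $[-\infty,\infty)$.
- **C2.** $\Pi(X,L)_i$ depends only on $X_1,\dots,X_{i-1}$ and $L_1,\dots,L_i$.
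- **C3.** $\Pi(X+h,L)=\Pi(X,L)+h$ for every real $h$.
- **C4.** $X\le Y$ implies $\Pi(X,L)\le\Pi(Y,L)$.

We omit $L$ when it is fixed. By C2, operators also act on finite sequences, and by C2 and C3, $\Pi(X)_1=-\infty$. Continuing two sequences as constants after index $i-1$, and applying C2 and C4, gives
$$X_l\le Y_l\ \text{ for all } l<i\quad\Longrightarrow\quad\Pi(X)_i\le\Pi(Y)_i. \tag{1}$$

A flow is *$\Pi$-regular* if $X$ is wide-sense increasing and $X\ge\Pi(X)$. Regularity is preserved by time shifts and by truncation. The recursion
$$R_i=\max\{X_i,\ R_{i-1},\ \Pi(R)_i\} \tag{2}$$
defines the least $\Pi$-regular sequence $R(X)\ge X$ [1, Theorem 2].

Arrival curves $\sigma$ are taken to be wide-sense increasing, right-continuous and unbounded, with $\sigma(0)$ at least the maximum packet length. The arrival curve constraint is
$$L_l+\dots+L_i\le\sigma(X_i-X_l)\quad\text{for all } l\le i. \tag{3}$$
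It is a case of Pi-regularity [1, Section III-C].

Throughout, $\Pi^f$ is the constraint that flow $f$ satisfies at the input of $S$, and $\Gamma^f$ is the one that the regulator enforces.

## III. Pi-Regularity with a Margin

### A. Definition of the Margin

We need to express, for an arbitrary operator, that a flow runs at most $u$ packets ahead of a regular flow.

**Definition 2.** Let $u\ge0$ be an integer. A flow $(X,L)$, with $X$ wide-sense increasing, is *$\Pi$-regular up to $u$ packets* if some $\Pi$-regular flow $(W,L)$ satisfies
$$W_{i-u}\le X_i\le W_i\quad\text{for all } i. \tag{4}$$
An operator $\Gamma$ has *margin $u$* over $\Pi$ if every such flow is $\Gamma$-regular.

In particular, $\Pi$ has margin 0 over itself. The next lemma, proved in the appendix, gives the strictest operator with margin $u$, as well as a convenient one for arrival curves.

**Lemma 1.**

1. *The formula $\Pi^{[u]}(X)_i=\Pi(R(X))_{i-u}$, with value $-\infty$ for $i\le u$, defines an operator. Its regular flows are exactly the flows that are $\Pi$-regular up to $u$ packets.*
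2. *If packet lengths are at most $\ell$, the arrival curve $\sigma+u\ell$ has margin $u$ over the arrival curve $\sigma$.*

For a leaky bucket, margin $u$ is thus obtained by adding $u$ packets of maximum length to the burst.

### B. Stationary Constraints

One of our lower bounds needs constraints that do not change along the flow.

**Definition 3.** An operator is *stationary* if there is an admissible length and a function $h$ with the following properties. A flow whose packets all have that length is regular exactly when $X_{i+l}-X_i\ge h(l)$ for all $i,l\ge1$. Moreover, $\tau=\sup_{l\ge1} h(l)/l$ is positive and finite.

The LRQ, leaky bucket, staircase and packet rate constraints of [1], with positive finite parameters, are all stationary.

**Lemma 2.** *For a stationary operator and packets of the above length, there is a wide-sense increasing sequence $\gamma$, with $\gamma(0)=0$ and $\gamma(l)/l\to\tau$, such that:*

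1. *every regular flow $W$ satisfies $W_{i+l}-W_i\ge\gamma(l)$;*
2. *repeating the dates $\gamma(0),\dots,\gamma(K)$ with period $P$ gives a regular flow whenever $P\ge P_0(K)$, for some $P_0(K)=K\tau+o(K)$.*

The proof is in the appendix.

## IV. Interleaved Regulator with Look-Ahead

**Definition 4.** A *regulator with look-ahead $j$* and operators $\Gamma^f$ is a system whose output dates satisfy:

- **R1.** $E_n\ge D_n$ for all $n$.
- **R2.** For every $f$, the sequence $E^f$ is wide-sense increasing and $\Gamma^f$-regular.
- **R3.** For every $n$, at most $j$ packets $m<n$ have $E_m>E_n$.

For $j=0$ this is the interleaved regulator of [1]. The definition places no limit on the information that the regulator uses, so our lower bounds also apply to regulators that know the future.

### A. Minimal Regulator with Look-Ahead

Let $M_n$ be the $(j+1)$-th largest of $E_1,\dots,E_{n-1}$, counted with multiplicity, or $-\infty$ if $n\le j+1$. The sequence $M$ is wide-sense increasing, and R3 is equivalent to $E\ge M$. If $n$ is the $i$-th packet of flow $f$, let
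$$Q_n=\max\{E^f_{i-1},\ \Gamma^f(E^f)_i\}.$$

**Theorem 1.** *The recursion*
$$E_n=\max\{D_n,\ M_n,\ Q_n\} \tag{5}$$
*defines a regulator with look-ahead $j$. It is minimal: any other regulator with the same input, look-ahead and operators has output $E'\ge E$.*

The proof is in the appendix. Equation (5) can be implemented as follows.

- Waiting packets are kept in one queue, in order of arrival.
- Only the first $j+1$ packets of the queue are examined.
- One of these leaves as soon as it is the first waiting packet of its flow and its constraint allows it.

The regulator needs neither the dates $A_n$ nor their order.

### B. Look-Ahead and Margin Together Preserve the Worst-Case Delay

**Theorem 2.** *Let $j,u,k\ge0$ be integers, and let $\Pi^f,\Gamma^f$ satisfy C1–C4.*

1. *Assume that $j+u\ge k$ and that every $\Gamma^f$ has margin $u$ over $\Pi^f$. Let $\Pi^f$-regular flows cross a lossless system that is FIFO per flow and $k$-FIFO, and then the minimal regulator with look-ahead $j$ and operators $\Gamma^f$. Then*
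$$\sup_n\,(E_n-A_n)=\sup_n\,(D_n-A_n). \tag{6}$$
2. *Conversely, assume that $j+u=k$, that there are at least two flows, and that some $\Gamma^f$ does not have margin $u$ over $\Pi^f$. Then, for some such input and system, every regulator with look-ahead $j$ and operators $\Gamma^f$ strictly increases the worst-case delay.*

The damper of [1] releases packet $n$ at $A_n+d$, which may violate R3 when $j<k$. The next lemma advances some of these dates so that R3 holds, while no flow gets more than $u$ packets ahead. It does not assume that $S$ is FIFO per flow.

**Lemma 3.** *Consider finitely many packets leaving a $k$-FIFO system. Assume that $j+u\ge k$ and that no packet is overtaken by more than $u$ packets of its own flow. Then there are dates $V_n$ such that:*

- *(a) $V_n\le A_n$ and $D_n\le V_n+d$;*
- *(b) $V$ satisfies R3, and every $V^f$ is wide-sense increasing;*
- *(c) for every $n$, at most $u$ packets $m\le n$ of flow $F_n$ have $A_m>V_n$.*

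*Proof.* For a packet $p$, let $O_p$ be the set of $m<p$ such that every packet $l$ of flow $F_m$ with $m\le l\le p$ has $A_l>A_p$. All members of $O_p$ overtake $p$. Let $H_p$ consist of the $j$ highest-numbered members of $O_p$, or all of them if there are fewer. Define
$$V_n=\min\{A_p:\ p\ge n,\ n\notin H_p\}.$$
Fix $n$, and let $p$ attain the minimum.

(a) Since $n\notin H_n$, we have $V_n\le A_n$. Also $D_n\le D_p\le A_p+d=V_n+d$.

(b) Every $m<n$ outside $H_p$ has $V_m\le A_p=V_n$. As $H_p$ has at most $j$ members, R3 follows. Now let $m<n$ belong to the flow of $n$. If $m$ were in $H_p$, then $n$ would be a higher-numbered member of $O_p$, and hence in $H_p$, which is false. Thus $V_m\le V_n$.

(c) The packets to be counted have $m\le p$ and $A_m>A_p$, so they overtake $p$. If $n\in O_p$, then $H_p$ consists of $j$ other packets that overtake $p$, all numbered above $n$. The count is then at most $k-j\le u$. If $n\notin O_p$, some packet $l$ of flow $F_n$ with $n\le l\le p$ has $A_l\le A_p$. The packets to be counted all overtake $l$ and belong to its flow, so there are at most $u$ of them. ◇

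*Proof of Theorem 2.* 1) Since $E\ge D$, it suffices to prove $E_n\le A_n+d$ when $d$ is finite. By (5), $E_n$ does not depend on later packets, so we may truncate the sequence.

Take $V$ from Lemma 3. Since $A^f$ is wide-sense increasing, (a) and (c) give
$$A^f_{i-u}\le V^f_i\le A^f_i.$$
With (b), this shows that $V^f$ is $\Pi^f$-regular up to $u$ packets, and hence $\Gamma^f$-regular. The dates $V+d$ therefore satisfy R2. They satisfy R1 by (a) and R3 by (b). Theorem 1 gives $E\le V+d\le A+d$.

2) There are flows $X$ and $W$ as in (4), with $W$ being $\Pi^f$-regular, and an index $i$ such that $X_i<\Gamma^f(X)_i$. Truncate both after $i$ and append $j$ packets of any admissible length, with
$$W_l=\max\{W_{l-1},\Pi^f(W)_l\},\qquad X_l=X_i\qquad(i<l\le i+j).$$
Then $W$ is still regular and $X\le W$. Put $d=\max_l(W_l-X_l)$.

Let the $l$-th packet of flow $f$ enter $S$ at $W_l-d$ and leave at $X_l$. Add one packet of another flow, which enters at $X_i-d$ and leaves last, at $X_i$. Both input flows are regular. All delays in $S$ lie in $[0,d]$, and the last one equals $d$. Only the last packet can be overtaken, and only by packets with $W_l>X_i$. By (4) these have $l>i-u$, so there are at most $u+j=k$ of them.

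For any regulator, R1, R2 and (1) give $E_i\ge\Gamma^f(X)_i>X_i$. The $j+1$ packets $i,\dots,i+j$ thus leave after $X_i$. By R3 so does the last packet, and its delay exceeds $d$. ◇

As in [1], equation (6) concerns the worst case over all flows. A flow whose own worst-case delay in $S$ is below $d$ may see it rise to $d$.

### C. One Packet Less Makes the Delay Unbounded

**Theorem 3.** *Let $j+u<k$, and consider two flows with stationary operators $\Pi^1,\Pi^2$. There is a regular input, and a lossless system with finite worst-case delay that is FIFO per flow and $k$-FIFO, with the following property. Every regulator with look-ahead $j$ whose output flows are $\Pi^f$-regular up to $u$ packets has $\sup_n(E_n-A_n)=\infty$.*

*Proof.* Take $\gamma_f$ and $\tau_f$ from Lemma 2. For $T>0$, let $K_f$ be the least index with $\gamma_f(K_f)>T$. As $T\to\infty$, both $K_f\tau_f$ and $\gamma_f(K_f-1)$ are $T+o(T)$.

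The input consists of blocks $\nu=1,2,\dots$, which belong alternately to the two flows. If block $\nu$ belongs to flow $f$, its packets are labeled $l=0,\dots,K_f+u+j$ and enter at $a_\nu+\gamma_f(l)$, where
$$a_1=0,\qquad a_{\nu+1}=a_\nu+\gamma_f(K_f-1).$$
Each flow repeats its block with period $\gamma_1(K_1-1)+\gamma_2(K_2-1)=2T+o(T)$. Lemma 2 requires a period of only $T+o(T)$. We can therefore fix $T$ so large that both flows are regular.

The system delivers the blocks one after the other, each in its own order, at the dates $D_n=\max_{m\le n}A_m$. Block $\nu$ has entered completely by the time block $\nu+2$ starts. Hence a packet of block $\nu+1$ can be overtaken only by the packets of block $\nu$ with labels $l\ge K_f$. There are $u+j+1\le k$ of these. The delay in $S$ is at most the longer of the two block durations.

Let $t_\nu$ be the date at which the first packet of block $\nu$ leaves the regulator, and let $i$ be its index in flow $f$. Take $W$ as in (4) for the output flow $E^f$. By Lemma 2,
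$$E^f_{i+K_f+u}\ \ge\ W_{i+K_f}\ \ge\ W_i+\gamma_f(K_f)\ \ge\ t_\nu+\gamma_f(K_f).$$
This bound holds for all of the last $j+1$ packets of the block. By R3, it also holds for the first packet of the next block. Therefore
$$t_{\nu+1}-a_{\nu+1}\ \ge\ t_\nu-a_\nu+\gamma_f(K_f)-\gamma_f(K_f-1).$$
The increment is positive and depends only on $f$, so $t_\nu-a_\nu\to\infty$. ◇

With $j=u=0$ and $k=1$, this shows that the instability found in [3], [4] needs neither three flows nor identical constraints.

### D. Losses and Reordering Inside a Flow

For arrival curves, the assumptions on $S$ can be weakened. In this subsection $S$ may lose packets and may reorder the packets of a flow. Only delivered packets are numbered.

**Theorem 4.** *Let flow $f$ have arrival curve $\sigma_f$ at the input of $S$, and packet lengths at most $\ell_f$. Assume that $S$ is $k$-FIFO, that no packet is overtaken by more than $u$ packets of its own flow, and that $j+u\ge k$. Then (6) holds for the minimal regulator with look-ahead $j$ and arrival curves $\sigma_f+u\ell_f$.*

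*Proof.* Assume that $d$ is finite, truncate as before, and take $V$ from Lemma 3. Consider the packets of flow $f$ with indices $l,\dots,i$ in that flow. By (a) and (b), all of them entered $S$ at or after $V^f_l$. Those that entered by $V^f_i$ have total length at most $\sigma_f(V^f_i-V^f_l)$. By (c), there are at most $u$ others.

Thus $V^f$ satisfies (3) for $\sigma_f+u\ell_f$. The dates $V+d$ satisfy R1–R3, and Theorem 1 gives $E\le V+d\le A+d$. ◇

### E. Comparison with Re-Sequencing

Let $S$ be lossless, FIFO per flow and $k$-FIFO. The solution of [3] restores the entry order $\prec$ and then applies a minimal interleaved regulator with operators $\Pi^f$. Call its output $E'$.

If $m<n$ and $E'_m>E'_n$, then $n\prec m$, so $m$ overtakes $n$. This combination is therefore a regulator with look-ahead $k$. By Theorem 1, the minimal regulator with look-ahead $k$ and the same operators satisfies
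$$E_n\le E'_n\quad\text{for all } n.$$
It is thus at least as fast for every packet, although it does not know the entry order. For arrival curves it also remains free under losses, by Theorem 4 with $u=0$.

### F. Application to Switches with a Non-FIFO Fabric

Let $S$ consist of a FIFO output queue, a link of rate $C$, and the fabric of the next switch, whose delay varies by at most $\Delta$. Let packets have length at least $\ell_{\min}$. A packet that overtakes $n$ follows $n$ on the link and is completely received within $\Delta$ after it. Hence $S$ is $k$-FIFO with
$$k=\lfloor C\Delta/\ell_{\min}\rfloor.$$
This value does not depend on the load, the queuing delay or the number of flows.

For example, $C=1$ Gb/s, $\Delta=2\ \mu$s and $\ell_{\min}=84$ bytes on the wire give $k=2$. If the fabric is lossless and FIFO per flow, examining three packets restores the source constraints for free. Doing so at every hop, end-to-end bounds are obtained by adding per-hop bounds, as in [1].

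## V. Interleaved Regulator with Increased Rates

We now consider raising the rates instead of the bursts. The regulator has *speed-up* $c\ge1$ if it uses the operators
$$\Gamma^f(X,L)=\frac1c\,\Pi^f(cX,L).$$
These satisfy C1–C4, and $X$ is $\Gamma^f$-regular exactly when $cX$ is $\Pi^f$-regular. A leaky bucket with rate $r$ and burst $b$ becomes one with rate $cr$ and burst $b$.

**Theorem 5.** *Let $\kappa=k/(j+1)$. Let $\Pi^f$-regular flows cross a lossless system that is FIFO per flow and $k$-FIFO, with delays at most $d$, where $0<d<\infty$. Let them then cross the minimal regulator with look-ahead $j$ and speed-up $c$.*

1. *If $c\ge1+\kappa$, then for all operators and any number of flows,*
$$\sup_n\,(E_n-A_n)\le\Big(1+\frac\kappa c\Big)d<2d. \tag{7}$$
2. *If $c<1+\lfloor\kappa\rfloor$, the delay is unbounded for some such system and some flows with packet spacing constraints.*
3. *If $\kappa$ is an integer and $c\ge1+\kappa$, the bound $(1+\kappa/c)d$ is attained for some such system and flows.*

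The idea of the proof of item 1 is that $j+1$ overtaking packets are needed to hold up the oldest packet, and each of them can do so only for a time proportional to its lead.

*Proof.* 1) We may assume that there are finitely many packets. For each packet $p$, define
$$B_p=\max\Big\{A_p+d,\ \max_{m\prec p}\Big(E_m+\frac{A_p-A_m}{c}\Big)\Big\},\qquad J_p=[B_p,E_p).$$
The interval $J_p$ is empty if $E_p\le B_p$. Since $m\prec p$ implies $E_m\le B_p$, these intervals are disjoint and occur in the order $\prec$. We write $|\cdot|$ for length.

*Step 1: the packets that block $p$.* Fix $t\in J_p$ and put $Y_l=t+(A_l-A_p)/c$ for every packet $l$. Every $Y^f$ is $\Gamma^f$-regular. Since $t\ge B_p$,
$$E_l\le Y_l\le t\quad\text{for all } l\prec p. \tag{8}$$
This covers the earlier packets of the flow of $p$, so (1) gives $Q_p\le Y_p=t$. Also $D_p\le t<E_p$. By (5), $M_p>t$.

Let $\Omega(t)$ be the set of the $j+1$ lowest-numbered packets $m$ with $E_m>t$. Since $M_p>t$, they exist and are numbered below $p$. By (8), each of them overtakes $p$. By their choice, each has $M_m\le t$.

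*Step 2: how long they can block.* We claim that
$$E_m\le t+\frac{A_m-A_p}{c}\quad\text{for all } m\in\Omega(t). \tag{9}$$
We show $E_l\le Y_l$ by induction over the packets $l\le m$ of flow $F_m$. If $l\prec p$, this is (8). Otherwise $Y_l\ge t$, while $D_l\le D_p\le t$ and $M_l\le M_m\le t$. The induction hypothesis and (1) give $Q_l\le Y_l$. Hence $E_l\le Y_l$ by (5), which proves (9).

*Step 3: delay in terms of blocking time.* Fix a packet $n$. Let $a$ be the last packet in the order $\prec$ such that $a\preceq n$ and $B_a=A_a+d$. The first packet in that order qualifies, so $a$ exists.

If $p'$ is the immediate successor of $p$ in the order $\prec$, and $a\prec p'\preceq n$, then $B_{p'}$ equals the second term in its definition. Therefore
$$B_{p'}\le\max\{B_p,E_p\}+\frac{A_{p'}-A_p}{c}=B_p+|J_p|+\frac{A_{p'}-A_p}{c}.$$
Let $J$ be the union of the $J_p$ with $a\preceq p\preceq n$. Summing, and using $E_n\le B_n+|J_n|$, we obtain
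$$E_n\le A_a+d+\frac{A_n-A_a}{c}+|J|. \tag{10}$$

*Step 4: the total blocking time.* Let $Z$ be the set of packets that belong to $\Omega(t)$ for some $t\in J$. For $m\in Z$, let $J_{p(m)}$ be the first of the intervals forming $J$ that contains such a $t$. By (9), the set $\{t\in J: m\in\Omega(t)\}$ is contained in
$$\Big[E_m-\frac{A_m-A_{p(m)}}c,\ E_m\Big).$$
Every $\Omega(t)$ has $j+1$ members, so
$$(j+1)\,|J|\le\frac1c\sum_{m\in Z}\big(A_m-A_{p(m)}\big). \tag{11}$$

Consider the intervals $[A_{p(m)},A_m)$ for $m\in Z$. They lie in $[A_a,A_n+d]$, because $A_m\le D_m\le D_{p(m)}\le A_{p(m)}+d$.

No point $y$ lies in more than $k$ of them. Indeed, let $l$ be the highest-numbered packet with $A_l\le y$. If $y\in[A_{p(m)},A_m)$, then $m<p(m)\le l$ and $A_m>y\ge A_l$, so $m$ overtakes $l$.

The sum in (11) is thus at most $k(A_n-A_a+d)$. Substituting in (10) gives
$$E_n-A_n\le\Big(1+\frac\kappa c\Big)d+\Big(\frac{1+\kappa}c-1\Big)(A_n-A_a).$$
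The last term is nonpositive, which proves (7).

2) Let $q=\lfloor\kappa\rfloor$. Each flow is constrained to a packet spacing of $d$, so the regulator enforces a spacing of $d/c$.

A *group starting at $x$* consists of $j+1$ flows, each of which sends one packet at $x$ and one at $x+d$. The system delivers groups one after the other. Inside a group, it delivers all first packets before all second packets.

Let $t_\nu$ be the earliest date at which a packet of group $\nu$ leaves the regulator. The $j+1$ second packets of this group leave at or after $t_\nu+d/c$. By R3, so does every packet behind them. Hence
$$t_{\nu+1}\ge t_\nu+d/c. \tag{12}$$

Start group $\nu=0,1,\dots$ at $\nu d/(q+1)$, and let group $\nu+2(q+1)$ reuse the flows of group $\nu$. There are finitely many flows, and they are regular. Put $D_n=\max_{m\le n}A_m$, so that delays in $S$ are at most $d$.

A packet can be overtaken only by the second packets of the $q$ preceding groups, and $q(j+1)\le k$. Since $d/c>d/(q+1)$, inequality (12) shows that the delay is unbounded.

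3) Use $\kappa$ groups with disjoint sets of flows, all starting at 0. Behind them, place one packet of a further flow, which also enters at 0. Let all packets leave $S$ at time $d$. No packet is overtaken by more than $\kappa(j+1)=k$ others. By the argument for (12), the last packet leaves the regulator at or after $d+\kappa d/c$. ◇

For the ordinary interleaved regulator ($j=0$), the worst-case delay over all constraints and all numbers of flows is therefore known exactly. It is $(1+k/c)d$ if $c\ge k+1$, and infinite otherwise. The factor $N$ that follows from [7] can thus be replaced by $k+1$, for every kind of Pi-regularity. For $k=1$, the critical factor is the doubling tried in [6].

## VI. Conclusion

We have shown that shaping remains free after a lossless system that is FIFO per flow and in which a packet is overtaken by at most $k$ others. The price is exactly $k$ packets, which can be divided at will between look-ahead and margin. Paying in look-ahead leaves the regulation constraints unchanged, so burstiness does not accumulate along a path. Higher rates also keep the delay bounded, but as soon as $j<k$ a general guarantee requires at least doubling them.

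When $j<k$ and $j+1$ does not divide $k$, Theorem 5 only places the critical speed-up between $1+\lfloor k/(j+1)\rfloor$ and $1+k/(j+1)$. Its exact value in this case remains open.

## Appendix

### A. Proof of Lemma 1

1) By induction in (2), the map $R$ is isotone and commutes with time shifts, and $R(X)_i$ depends only on the first $i$ dates and lengths. Hence $\Pi^{[u]}$ inherits C1–C4 from $\Pi$.

Write $R=R(X)$. Since $R$ is the least regular sequence above $X$, condition (4) can be met if and only if $R_{i-u}\le X_i$ for all $i$. This condition implies $\Pi(R)_{i-u}\le X_i$, because $R$ is regular. Conversely, assume that $\Pi(R)_{i-u}\le X_i$ for all $i>u$. Since $X$ is wide-sense increasing, induction on $i$ gives
$$R_{i-u}=\max\{X_{i-u},\ R_{i-u-1},\ \Pi(R)_{i-u}\}\le X_i.$$

2) Let $X$ and $W$ satisfy (4), and let $l\le i$. If $i-l<u$, the packets $l,\dots,i$ have total length at most $u\ell$. Otherwise
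$$L_l+\dots+L_{i-u}\le\sigma(W_{i-u}-W_l)\le\sigma(X_i-X_l),$$
and the remaining $u$ packets add at most $u\ell$. ◇

### B. Proof of Lemma 2

Put $\gamma(0)=0$ and
$$\gamma(l)=\max\Big\{\gamma(l-1),\ \max_{0\le i<l}\big(\gamma(i)+h(l-i)\big)\Big\}.$$
Item 1 follows by induction on $l$.

The sequence $\gamma$ is itself regular, so item 1 shows that it is superadditive. The sequence $(l\tau)$ is also regular, so $h(l)\le\gamma(l)\le l\tau$. By Fekete's lemma, $\gamma(l)/l$ converges to its supremum, which is $\tau$.

Let $\varepsilon(K)=\max_{0\le l\le K}(l\tau-\gamma(l))$, which is $o(K)$, and put $P_0(K)=(K+1)\tau+\varepsilon(K)$. The constraints hold inside each copy of the block. Now consider packet $i$ of one copy and packet $l$ of the copy $\nu\ge1$ periods later. Their indices differ by $s=\nu(K+1)+l-i\ge1$, and their dates differ by
$$\nu P+\gamma(l)-\gamma(i)\ \ge\ \nu(K+1)\tau+l\tau-i\tau\ =\ s\tau.$$
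This is positive and at least $h(s)$, which proves item 2. ◇

### C. Proof of Theorem 1

By C2, the right-hand side of (5) depends on $E$ only through $E_1,\dots,E_{n-1}$, so the recursion is well defined. Its three terms enforce R1, R3 and R2, respectively.

Let $E'$ satisfy R1–R3, and define $M'$ and $Q'$ from $E'$. Assume that $E'_m\ge E_m$ for all $m<n$, which is vacuous for $n=1$. Order statistics are isotone, so $M'_n\ge M_n$. By (1), $Q'_n\ge Q_n$. Therefore
$$E'_n\ge\max\{D_n,M'_n,Q'_n\}\ge E_n,$$
and the result follows by induction. ◇

### D. A Numerical Example

Two flows each send one packet every 10 time units, and both are constrained to this spacing. The system delivers them in alternating blocks of four:

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $F_n$ | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 2 | 1 | 1 | 1 | 1 | 2 |
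| $A_n$ | 0 | 10 | 20 | 30 | 20 | 30 | 40 | 50 | 40 | 50 | 60 | 70 | 60 |
| $D_n$ | 0 | 10 | 20 | 30 | 30 | 30 | 40 | 50 | 50 | 50 | 60 | 70 | 70 |
| $E_n$, $j=0$ | 0 | 10 | 20 | 30 | 30 | 40 | 50 | 60 | 60 | 70 | 80 | 90 | 90 |
| $E_n$, $j=1$ | 0 | 10 | 20 | 30 | 30 | 40 | 50 | 60 | 50 | 60 | 70 | 80 | 70 |

The system is 1-FIFO, with $d=10$. With the ordinary interleaved regulator, successive blocks have delays $0,10,20,30,\dots$, as in Theorem 3. With look-ahead 1, packet 9 leaves while packet 8 is still waiting. Both flows recover their spacing of 10, and no delay exceeds $d$, as stated by Theorem 2.
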